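\documentclass[10pt, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Rate and Power Allocation in Multiple Access Channels: One Matrix Logarithm or $2^M-1$ Scalar Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the convex set of jointly achievable rates and powers in an $M$-user Gaussian multiple-access channel. Its classical description has $2^M-1$ logarithmic inequalities. We show that the set is exactly the projection of a system of $O(M^2)$ linear constraints and one conic constraint, in the dual of the operator relative entropy cone of order $M+1$. Utility maximization with power control thus has a conic feasible set of polynomial size, with semidefinite approximations whose size is logarithmic in the inverse error. We then prove that no such reduction is possible with scalar functions. Even with unlimited auxiliary variables and linear constraints, an exact formulation needs $2^M-1$ scalar convex constraints, so the classical description is optimal. If semidefinite constraints are also unlimited, $2^{M-1}$ are still needed. Finally, a formulation by arbitrary convex constraints of dimension $o(M)$ needs $2^{(1-o(1))M}$ of them.
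\end{abstract}

\section{Introduction}
Choosing the rates and powers of $M$ users who share a Gaussian channel is a convex problem, but its feasible set has one capacity constraint for every nonempty set of users. Allocation algorithms are designed to avoid writing these constraints down. Tse and Hanly \cite{Tse} use the polymatroid structure to maximize linear utilities greedily. For general concave utilities, ParandehGheibi \emph{et al.} \cite{PEOM} combine gradient steps with approximate projections, finding violated constraints by rate-splitting \cite{RU}. They treat fading and power control in \cite{PEOM2}.

In this paper, we ask whether the exponential number of constraints is inherent. Auxiliary variables often shorten the description of a convex set exponentially. A short description of the joint rate-power region would serve for every concave utility, power budget and convex side constraint. The answer turns out to depend sharply on the kind of constraint that is allowed.

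Our first result is an exact formulation of the region with $2M^2$ auxiliary variables, linear constraints, and a single matrix inequality of order $M+1$ (Theorem \ref{thm:upper}). The inequality expresses membership in the dual of the cone used to model the matrix logarithm. Discretizing it gives a semidefinite approximation with relative error $\epsilon$ and $O(\log(1/\epsilon))$ blocks of order $M+1$, for a fixed bound on the signal-to-noise ratio.

Our second result is that, without matrix constraints, not even one of the $2^M-1$ logarithms can be saved (Theorem \ref{thm:scalar}). This holds for formulations built from linear constraints and any three-dimensional convex cones, including exponential, power and second-order cones. Adding semidefinite constraints of any size saves at most a factor of two. Allowing arbitrary convex cones of dimension $o(M)$ does not change the exponent (Theorem \ref{thm:dim}). These results concern the size of descriptions. Polynomial-time optimization over the region was already possible by the ellipsoid method, and we make no claim to outrun specialized algorithms.

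Several other lines of work are related. The solvers in \cite{MZC,Umer} handle the capacity constraints, also for multiple antennas, by an outer ellipsoid method on Lagrange multipliers. Short linear formulations are known for certain fixed polymatroids, such as the permutahedron \cite{Goemans} and the performance region of a multiclass queue \cite{BPT}. Our nonnegative variables indexed by pairs of users play the same role as those of \cite{BPT}. Representing the logarithm by integrals of quadratic expressions is an idea from quantum information theory \cite{Kosaki}. Fawzi \emph{et al.} \cite{FSP} approximate the matrix logarithm by quadrature, and Fawzi and Saunderson \cite{FS} give an optimal barrier for its cone.

Our lower bounds start from the factorization theorem of \cite{Yan,GPT}. Fawzi and Parrilo \cite{FP} proved that the cut polytope needs exponentially many semidefinite blocks of fixed order, with linear constraints included in the count. Fawzi \cite{Fawzi}, Averkov \cite{Averkov} and Saunderson \cite{Saunderson} applied Ramsey-type arguments to faces to show that neighborly cones have no finite formulation by small cones. We also track faces, but our region has a finite formulation and the task is to count its cones. We do so by letting the powers of the users tend to zero one at a time. We know of no earlier exact polynomial-size conic formulation of the rate-power region, and of no earlier superpolynomial lower bound.

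Section II describes the model. Section III gives the exact formulation and its approximations. Section IV gives the lower bounds, with one proof deferred to the Appendix, and Section V concludes.

As for notation, $\M=\{1,\ldots,M\}$, and $x(S)=\sum_{i\in S}x_i$ for $S\subseteq\M$. A prime denotes the transpose, $\one$ is the all-ones vector, and $A\succeq0$ means that $A$ is symmetric and positive semidefinite. Other inequalities between vectors or matrices are entrywise. Logarithms are natural.

\section{System Model}
User $i$ transmits with power $P_i$ and rate $R_i$ over a channel with power gain $H_i$, and the noise variance is $N_0$. We use the normalized variables $p_i=H_iP_i/N_0$ and $r_i=2R_i$. The achievable pairs form the convex \emph{rate-power region} \cite{Cover}
\begin{align}
\C=\{(r,p)\in\R_+^{2M}:\ &r(S)\le\log(1+p(S))\nonumber\\
&\text{for all nonempty }S\subseteq\M\}.\label{region}
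\end{align}
Its section at a fixed $p$ is the capacity region, which we denote by $\C(p)$. For $\delta>0$, let $\C_\delta$ be the compact set of points of $\C$ with $p(\M)\le\delta$.

We say that user $i$ \emph{occupies} the interval $[\alpha,\beta]$ if
\[
p_i=\beta-\alpha,\qquad r_i=\log(1+\beta)-\log(1+\alpha).
\]
At a \emph{successive decoding point}, the users occupy consecutive intervals in some order, starting from $0$. Since $\C(p)$ is a polymatroid, it consists of the nonnegative vectors dominated by a convex combination of the $M!$ successive decoding rate vectors with powers $p$ \cite{Edmonds,Tse}.

For $t>-1$, define
\begin{align}
\varphi(t)&=(1+t)\log(1+t)-t,\nonumber\\
h_{S,t}(r,p)&=p(S)-(1+t)\,r(S)+\varphi(t).\label{tangent}
\end{align}
The inequality $h_{S,t}\ge0$ is obtained by replacing the logarithm in (\ref{region}) by its tangent at $t$. It therefore holds on $\C$, and for $t=p(S)$ it is equivalent to the capacity constraint of $S$. Note that $\varphi(t)>0$ for $t>0$.

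\section{Resource Allocation with One Matrix Inequality}
We first recall the cone that we use.

\begin{definition}
The \emph{operator relative entropy cone} of order $n$ is the closure of the set of triples $(F,G,H)$ of symmetric $n\times n$ matrices such that $F$ and $G$ are positive definite and
\begin{equation}\label{ore}
H\succeq G^{1/2}\log\big(G^{1/2}F^{-1}G^{1/2}\big)G^{1/2}.
\end{equation}
\end{definition}

This cone is convex and has an explicit self-concordant barrier with parameter $3n$ \cite[Theorem 1.1]{FS}. The conjugate function is a barrier for the dual cone with the same parameter \cite{NN}. The dual cone has a simple description.

\begin{lemma}\label{lem:dual}
A triple $(U,V,W)$ of symmetric matrices lies in the dual cone if and only if
\begin{equation}\label{pencil}
U+zV+(z\log z)W\succeq0\quad\text{for all }z>0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By simultaneous diagonalization, the positive definite pairs are exactly the pairs $F=\sum_jv_jv_j'$, $G=\sum_jz_jv_jv_j'$, where $(v_j)$ is a basis and $z_j>0$. The vectors $z_j^{1/2}G^{-1/2}v_j$ are orthonormal eigenvectors of $G^{1/2}F^{-1}G^{1/2}$ with eigenvalues $z_j$. So the right side of (\ref{ore}) is $\sum_j(z_j\log z_j)v_jv_j'$. As the $v_j$ can be scaled separately, membership in the dual cone is equivalent to (\ref{pencil}) together with $W\succeq0$. The latter follows from (\ref{pencil}) as $z\to\infty$.
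\end{IEEEproof}

\begin{theorem}\label{thm:upper}
A pair $(r,p)$ belongs to $\C$ if and only if $r\ge0$ and there are $M\times M$ matrices $X,Y\ge0$ such that $p=r+X\one$ and the matrix
\[
L(t)=\begin{pmatrix}2\varphi(t)&-t\,(r+Y\one)'\\[2pt]
-t\,(r+Y\one)&X+X'+t\,(Y+Y')\end{pmatrix}
\]
is positive semidefinite for all $t>-1$.
\end{theorem}

With $z=1+t$, the condition on $L$ has the form (\ref{pencil}), where $U$ and $V$ are affine in $(r,X,Y)$ and $W$ is constant. It is thus a single conic constraint of order $M+1$.

\begin{IEEEproof}
Suppose that $X$ and $Y$ exist. Let $x$ be the indicator vector of $S$, and let $t\ge0$. Since $X,Y\ge0$, we have $x'Xx\le x'X\one$ and $x'Yx\le x'Y\one$. Evaluating the quadratic form $L(t)/2$ at $(1,x)$ gives
\begin{align}
0&\le\varphi(t)-t\,x'(r+Y\one)+x'Xx+t\,x'Yx\nonumber\\
&\le\varphi(t)-t\,r(S)+x'X\one\ =\ h_{S,t}(r,p).\label{sound}
\end{align}
Taking $t=p(S)$ shows that $(r,p)\in\C$.

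For the converse, let $\nu$ be the measure $(1-u)\,du$ on $[0,1]$, and put $\psi_t(u)=t/(1+ut)$. For $t>-1$,
\begin{align}
\int t\psi_t\,d\nu&=\varphi(t),\label{id1}\\
\int(2\psi_t-u\psi_t^2)\,d\nu&=\dot\varphi(t)=\log(1+t),\label{id2}\\
\int\psi_t^2\,d\nu&=t\dot\varphi(t)-\varphi(t)=t-\log(1+t),\label{id3}
\end{align}
where a dot denotes the derivative. Direct integration gives (\ref{id1}), and differentiating it gives (\ref{id2}). Then (\ref{id3}) follows from $t(2\psi_t-u\psi_t^2)-t\psi_t=\psi_t^2$.

Consider a successive decoding point. After renumbering, user $i$ occupies $[T_{i-1},T_i]$, with $T_0=0$. Define the functions $f_i=\psi_{T_i}-\psi_{T_{i-1}}$. They are nonnegative because $\psi_t$ increases with $t$. Let $c_{ij}$ be $2$, $1$ or $0$ according as $j<i$, $j=i$ or $j>i$, and set
\begin{equation}\label{XY}
X_{ij}=c_{ij}\!\int\! f_if_j\,d\nu,\qquad Y_{ij}=c_{ij}\!\int\! uf_if_j\,d\nu.
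\end{equation}
Both matrices are nonnegative. We have
\[
\sum_jc_{ij}f_if_j=f_i\,(2\psi_{T_{i-1}}+f_i)=\psi_{T_i}^2-\psi_{T_{i-1}}^2.
\]
Hence (\ref{id3}) gives $X\one=p-r$, and (\ref{id2}) gives $r+Y\one=2\int f\,d\nu$, where $f=(f_1,\ldots,f_M)'$. Using $c_{ij}+c_{ji}=2$, $(1+ut)\psi_t=t$ and (\ref{id1}), we obtain
\[
L(t)=2\int(1+ut)\begin{pmatrix}-\psi_t\\ f\end{pmatrix}\begin{pmatrix}-\psi_t\\ f\end{pmatrix}'d\nu\ \succeq\ 0.
\]

For fixed $p$, the set of vectors $r$ for which $X$ and $Y$ exist is convex, and it contains all successive decoding vectors. It is also closed under lowering $r_i$ by an amount $s\in[0,r_i]$. Indeed, adding $s$ to both $X_{ii}$ and $Y_{ii}$ preserves $r+X\one$ and $r+Y\one$, and it adds $2s(1+t)\ge0$ to one diagonal entry of $L(t)$. The set therefore contains $\C(p)$.
\end{IEEEproof}

Fixing $p$ in Theorem \ref{thm:upper} gives the feasible set of the utility maximization problem of \cite{PEOM}. Since $p$ enters linearly, the same formulation covers power control. Suppose that the gain vector $H$ takes finitely many values, with probabilities $\pi_H$, and is known to all parties. Maximizing a concave utility $\mathsf u$ over the throughput capacity region of \cite{Tse} is the problem
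\begin{align*}
\text{maximize}\quad&\mathsf u\Big(\tfrac12\sum\nolimits_H\pi_H\,r^H\Big)\\
\text{subject to}\quad&\big(r^H,\,(H_iP^H_i/N_0)_{i\in\M}\big)\in\C\quad\text{for all }H,\\
&P^H\ge0,\qquad\sum\nolimits_H\pi_HP^H\le\bar P.
\end{align*}
By Theorem \ref{thm:upper}, its feasible set has a conic description with $O(M^2)$ variables and barrier parameter $O(M^2)$ per channel state.

Replacing $\nu$ by a quadrature rule, in the manner of \cite{FSP}, gives an ordinary semidefinite program.

\begin{proposition}\label{prop:sdp}
Let $\delta>0$ and $0<\epsilon<1$. There is an explicit set $\widehat\C\subseteq\C_\delta$ that contains $((1-\epsilon)r,p)$ for every $(r,p)\in\C_\delta$. It is the projection of a system of $O(M^2)$ linear constraints and $O(\log(2+\delta)\log(2/\epsilon))$ semidefinite constraints of order $M+1$.
\end{proposition}
\begin{IEEEproof}
We first find a measure $\hat\nu$, with masses $w_k>0$ at points $u_k\in[0,1]$, such that $\hat\varphi(t)=\int t\psi_t\,d\hat\nu$ satisfies
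\begin{equation}\label{quad}
\frac{1-\epsilon}{1+t}\le\frac{d^2\hat\varphi}{dt^2}=\int\frac{2\,d\hat\nu}{(1+ut)^3}\le\frac1{1+t},\quad 0\le t\le\delta.
\end{equation}
For $\nu$ itself, the integral equals $1/(1+t)$. Cut $[0,1]$ at the points $2^{-j}$, $1\le j\le\lceil\log_2(2+\delta)\rceil$. On a piece with midpoint $c$, we have $1+ut=(1+ct)(1+\theta)$, where $\theta$ is affine in $u$ and $|\theta|\le1/3$. The Taylor polynomial of $(1+\theta)^{-3}$ of degree $2q-1$ has relative error $O(q^29^{-q})$ there. The $q$-point Gauss rule for $\nu$ on this piece has positive weights and integrates that polynomial exactly. Its relative error is therefore at most $\epsilon/2$ for some $q=O(\log(2/\epsilon))$. Dividing all weights by $1+\epsilon/2$ gives (\ref{quad}). Integrating twice shows that $\hat\varphi\le\varphi$ on $[0,\delta]$.

Let $\widehat\C$ consist of the pairs with $p(\M)\le\delta$ for which there are $\hat r$, $X\ge0$, $Y\ge0$, vectors $g_k$ and matrices $G_k$ with
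\begin{gather*}
0\le r\le\hat r,\qquad\hat r+X\one\le p,\\
\hat r+Y\one=2\sum\nolimits_kw_kg_k,\qquad\begin{pmatrix}1&g_k'\\ g_k&G_k\end{pmatrix}\succeq0,\\
X+X'=2\sum\nolimits_kw_kG_k,\quad Y+Y'=2\sum\nolimits_kw_ku_kG_k.
\end{gather*}
Evaluate the $k$-th block at $(-\psi_t(u_k),x)$ and sum with weights $w_k(1+u_kt)$. This gives the first inequality of (\ref{sound}) with $\hat\varphi$ and $\hat r$ in place of $\varphi$ and $r$. Thus $h_{S,t}(r,p)\ge0$ for $0\le t\le\delta$, and $\widehat\C\subseteq\C_\delta$.

At a successive decoding point of $\C_\delta$, take $g_k=f(u_k)$ and $G_k=g_kg_k'$, and use $\hat\nu$ in (\ref{XY}). The first equalities in (\ref{id2}) and (\ref{id3}) hold for $\hat\nu$ and $\hat\varphi$, so
\begin{align*}
\hat r_i&=\int_{T_{i-1}}^{T_i}\frac{d^2\hat\varphi}{dt^2}\,dt\ \ge\ (1-\epsilon)r_i,\\
(\hat r+X\one)_i&=\int_{T_{i-1}}^{T_i}(1+t)\frac{d^2\hat\varphi}{dt^2}\,dt\ \le\ p_i.
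\end{align*}
The claim follows because $\widehat\C$ is convex and closed under lowering rates.
\end{IEEEproof}

\section{Complexity of the Formulation Problem}
We now show that Theorem \ref{thm:upper} has no counterpart with the usual constraints of convex modeling.

\begin{definition}
A \emph{formulation} of a set $\D\subseteq\R^{2M}$ is an identity
\[
\D=\{v:\ \exists y\ \text{ with }A_k(v,y)\in K_k,\ k=0,\ldots,N\},
\]
where $y$ is a vector of any length, the $A_k$ are affine maps, and the $K_k$ are finite-dimensional convex cones. We call $K_0$ the \emph{free cone} and place no limit on its size. The formulation is \emph{scalar} if $\dim K_k\le3$ for $1\le k\le N$.
\end{definition}

A constraint $g(\ell_1)\le\ell_2$, with $g$ any convex function of one variable and $\ell_1,\ell_2$ affine, takes one three-dimensional cone. So does the perspective of such a constraint. In particular, (\ref{region}) is a scalar formulation with a polyhedral free cone and $N=2^M-1$.

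Throughout this section, $\D$ is any convex set with
\[
\C_\delta\subseteq\D\subseteq\C\quad\text{for some }\delta>0.
\]
The bounds thus also apply when positive power limits are imposed.

\begin{theorem}\label{thm:scalar}
Consider a scalar formulation of $\D$.
\begin{itemize}
\item[(i)] If $K_0$ is polyhedral, then $N\ge2^M-1$.
\item[(ii)] If $K_0$ is semialgebraic, then $N\ge2^{M-1}$.
\end{itemize}
\end{theorem}

In part (ii), all semidefinite constraints are free. That part also bounds the number of log-determinant constraints of any order. Indeed, $s\le\log\det B$ for $B$ of order $n$ is the projection of one scalar constraint $s\le n\log w$ and the convex semialgebraic constraint $w\le(\det B)^{1/n}$.

We use the following version of the factorization theorem of \cite{GPT}. From here on, $S$ is nonempty and $0<t<\delta$.

\begin{lemma}\label{lem:fact}
Given a formulation of $\D$, there are pointed closed convex cones $Q_k$ in Euclidean spaces $E_k$, vectors $a_k(S,t)\in E_k$ that are nonnegative on $Q_k$, and bounded maps $b_k:\C_\delta\to Q_k$, such that
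\begin{equation}\label{fact}
h_{S,t}(v)=\sum_{k=0}^N\ip{a_k(S,t)}{b_k(v)}.
\end{equation}
For $k\ge1$, $\dim E_k\le\dim K_k$. If $K_0$ is polyhedral or semialgebraic, then so is $Q_0$.
\end{lemma}
\begin{IEEEproof}
Take a relative interior point of the set of feasible pairs $(v,y)$. Replace each $K_k$ by the face that has the image of this point in its relative interior. This leaves the feasible set unchanged \cite[Theorems 18.1, 18.2]{Rock}, and Slater's condition now holds. By conic duality, on the feasible set $h_{S,t}(v)$ equals a nonnegative constant plus $\sum_k\ip{a_k(S,t)}{A_k(v,y)}$, where $a_k(S,t)$ lies in the span of $K_k$ and is nonnegative on $K_k$. Absorb the constant by adding the constraint $1\ge0$ to the free cone.

Let $E_k$ be the span of all the $a_k(S,t)$, and let $Q_k$ be the closure of the orthogonal projection of $K_k$ on $E_k$. Choose a feasible $y$ for each $v\in\C_\delta$, and let $b_k(v)$ be the projection of $A_k(v,y)$. Then (\ref{fact}) holds, and each of its terms lies between $0$ and $h_{S,t}(v)$. Since finitely many of the $a_k(S,t)$ span $E_k$, the cone $Q_k$ is pointed and the map $b_k$ is bounded. Taking faces, projections and closures preserves both polyhedral and semialgebraic cones.
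\end{IEEEproof}

A \emph{lifted point} is a point $(v,b_0,\ldots,b_N)$ in the closure of the graph of the maps $b_k$. The lifted points form a compact set, and they all satisfy (\ref{fact}). Define the face
\[
\Phi_k(S,t)=\{b\in Q_k:\ip{a_k(S,t)}{b}=0\}.
\]
At every lifted point,
\begin{equation}\label{slack}
h_{S,t}(v)=0\ \Longrightarrow\ b_k\in\Phi_k(S,t)\ \text{ for all }k.
\end{equation}

In a scalar formulation, each nonzero $Q_k$ with $k\ge1$ is the cone over a compact convex set of dimension at most two. Such a cone has the following properties.
\begin{itemize}
\item[(F1)] A nonzero vector lies in at most four faces.
\item[(F2)] A proper face has at most two extreme rays, so it shares a nonzero vector with only finitely many faces.
\item[(F3)] Along a sequence of distinct faces, the diameters of the cross-sections tend to zero, because the edges of a compact convex planar set have finite total length.
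\end{itemize}

We test a formulation on the following points. Fix a set $S$, a user $i\in S$, and an ordering $\sigma_1,\ldots,\sigma_m$ of $\M\setminus S$. For $0\le l\le m$ and $\delta>t_1>\cdots>t_l>\tau\ge0$, let $v(t_1,\ldots,t_l;\tau)\in\C_\delta$ be the point at which users $i,\sigma_l,\ldots,\sigma_1$ occupy
\[
[0,\tau],\ [\tau,t_l],\ \ldots,\ [t_2,t_1],
\]
and all other users have zero rate and power. As $t_l\downarrow\tau$, this point tends to $v(t_1,\ldots,t_{l-1};\tau)$. At this point,
\begin{align}
h_{S,\tau}&=0,\label{tight1}\\
h_{T,t_l}&=0\quad\text{if }T\cap\{\sigma_1,\ldots,\sigma_l\}=\{\sigma_l\}\nonumber\\
&\qquad\quad\text{and either $i\in T$ or $\tau=0$.}\label{tight2}
\end{align}
Thus the constraints of two different sets can be tight at independently chosen power levels. The idea of the proof is that one small cone cannot follow both levels.

\begin{IEEEproof}[Proof of Theorem \ref{thm:scalar}(i)]
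By passing to subsequences, choose a sequence $Z\subset(0,\delta)$ decreasing to $0$ on which each of the finitely many maps $t\mapsto\Phi_k(S,t)$ is either constant or injective. Say that $k$ \emph{serves} $S$ in the injective case. The index $0$ serves no set, since $Q_0$ has finitely many faces. We show that for every $S$, some $k$ serves $S$ and serves only subsets of $S$. Such a $k$ determines $S$, so this gives $N\ge2^M-1$.

Fix $S$, $i$ and $\sigma$ as above. All limits below are taken along a fixed nonprincipal ultrafilter $\U$ on $Z$, so they exist by boundedness. For $t_1>\cdots>t_m$ in $Z$, define
\begin{align}
b_k^m(t_1,\ldots,t_m)&=\lim_{\tau}\,b_k\big(v(t_1,\ldots,t_m;\tau)\big),\nonumber\\
b_k^{l-1}(t_1,\ldots,t_{l-1})&=\lim_{t_l}\,b_k^l(t_1,\ldots,t_l).\label{limits}
\end{align}
The vectors $b_k^l$ form a lifted point over $v(t_1,\ldots,t_l;0)$, where $r(S)=p(S)=0$. If $k$ does not serve $S$, then (\ref{slack}) and (\ref{tight1}) place every $b_k^l$ in the constant face $\Phi_k(S,t)$. Hence
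\begin{equation}\label{sumphi}
\sum_{k\text{ serves }S}\ip{a_k(S,t)}{b_k^l}=\varphi(t)>0,\qquad t\in Z.
\end{equation}
In particular, some $k$ serves $S$ and has $b_k^0\ne0$. Fix this $k$.

By (F3), the cross-sections of the faces $\Phi_k(S,\tau)$ converge along $\U$ to a single point $e\ne0$. By (\ref{slack}) and (\ref{tight1}), all the vectors $b_k^m(t_1,\ldots,t_m)$ are multiples of this one vector $e$. The same then holds for every $b_k^l$.

Suppose that $k$ also serves a set $T\not\subseteq S$. Let $l$ be the least index with $\sigma_l\in T$. By (\ref{slack}) and (\ref{tight2}),
\[
b_k^l(t_1,\ldots,t_l)\in\Phi_k(T,t_l).
\]
These faces are distinct for distinct $t_l\in Z$, and by (F1) at most four of them contain $e$. Thus $b_k^l=0$ for all but four values of $t_l$, whatever $t_1,\ldots,t_{l-1}$ are. It follows that $b_k^{l-1}$ vanishes identically. Then $b_k^0=0$, a contradiction.
\end{IEEEproof}

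Part (ii) needs power levels that accumulate at many points. Call a nonempty set $Z\subseteq(0,\delta)$ \emph{right-dense} if each of its points is the limit of a strictly decreasing sequence in $Z$.

\begin{lemma}\label{lem:dense}
Every map on a right-dense set is constant or injective on some right-dense subset.
\end{lemma}
\begin{IEEEproof}
If a right-dense set $Z$ is split into two nonempty parts, one part contains a right-dense set. Indeed, if the first part is not right-dense, it misses an interval $(\tau,\tau+s)$ with $\tau\in Z$. Then $Z\cap(\tau,\tau+s)$ is right-dense and lies in the second part. By induction, the same holds for finitely many parts.

So if the map takes finitely many values on some set $Z\cap(\tau,\tau+s)$ with $\tau\in Z$, it is constant on a right-dense subset. Otherwise, choose points one at a time, each with a new value of the map. We can do so in such a way that, for every chosen $\tau$ and every integer $j\ge1$, a point is eventually chosen in $(\tau,\tau+1/j)$. The chosen set is right-dense.
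\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:scalar}(ii)]
By Lemma \ref{lem:dense}, there is a right-dense set $Z$ on which every map $t\mapsto\Phi_k(S,t)$, $k\ge1$, is constant or injective. Say again that $k\ge1$ serves $S$ in the injective case. After deleting finitely many points of $Z$, all faces in the injective case are proper.

We consider only the $2^{M-1}$ sets that contain user $1$, and take $i=1$. It suffices to show that each such $S$ is served by some $k$ that serves no set $T\ni1$ with $T\not\subseteq S$. Suppose instead that every $k$ serving $S$ also serves such a set $T_k$. Fix $\sigma$, and let $l(k)$ be the least index with $\sigma_{l(k)}\in T_k$.

Fix $\tau\in Z$. We claim that for $l=m,\ldots,0$ and all $\delta>t_1>\cdots>t_l>\tau$, there is a lifted point over $v(t_1,\ldots,t_l;\tau)$ with
\[
b_k=0\quad\text{whenever $k$ serves $S$ and }l(k)>l.
\]
For $l=m$ there is no condition. Assume the claim for some $l\ge1$, fix $t_1,\ldots,t_{l-1}$, and let $t_l$ decrease to $\tau$ within $Z$. If $l(k)=l$, then by (\ref{slack})--(\ref{tight2}) the lifted points given by the claim satisfy
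\[
b_k\in\Phi_k(S,\tau)\cap\Phi_k(T_k,t_l).
\]
By (F2), this intersection is $\{0\}$ for all but finitely many $t_l$. The limit of a convergent subsequence of these lifted points proves the claim for $l-1$.

For $l=0$, we get a lifted point at which user $1$ alone occupies $[0,\tau]$ and $b_k=0$ for every $k$ serving $S$. For the other $k\ge1$, we have $b_k\in\Phi_k(S,\tau)=\Phi_k(S,t)$ for all $t\in Z$. Only the free cone remains in (\ref{fact}). Therefore, for every $\tau\in Z$, the point $(\log(1+\tau),\tau)$ belongs to
\begin{align*}
\Omega=\{(x,y):\ &\exists b\in Q_0\text{ such that for all }t\in Z,\\
&y-(1+t)x+\varphi(t)=\ip{a_0(S,t)}{b}\}.
\end{align*}
The equations define an affine subspace in $(x,y,b)$, so $\Omega$ is semialgebraic by the Tarski--Seidenberg theorem. The affine function $y-(1+\tau)x+\varphi(\tau)$ is nonnegative on $\Omega$ and vanishes at $(\log(1+\tau),\tau)$. This point is thus on the boundary of $\Omega$.

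The boundary of a planar semialgebraic set lies in the zero set of a nonzero polynomial $F$. The analytic function $F(\log(1+\tau),\tau)$ vanishes on $Z$, which has an accumulation point, so it vanishes identically. This is impossible, since the logarithm is not an algebraic function.
\end{IEEEproof}

Larger cones do not help until their dimension is proportional to the number of users.

\begin{theorem}\label{thm:dim}
For every $\epsilon>0$ there is $\eta>0$ such that the following holds for all sufficiently large $M$. If a formulation of $\D$ has a polyhedral free cone and $\dim K_k\le\eta M$ for all $k\ge1$, then $N\ge2^{(1-\epsilon)M}$.
\end{theorem}

The proof is in Appendix \ref{app}. The linear threshold is the right one. Group the constraints in (\ref{region}) according to the set $T=S\setminus\{1,\ldots,j\}$. Each group is a convex condition on $r_1,p_1,\ldots,r_j,p_j$, $r(T)$ and $p(T)$. Hence $2^{M-j}$ cones of dimension $2j+3$ suffice for $\C$.

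When the powers are fixed, as in \cite{PEOM}, the region is a polytope and needs no nonlinear constraint. Theorem \ref{thm:upper} is still exponentially shorter than any exact linear or semidefinite description. This follows from the transcendence method of \cite{FRT}.

\begin{proposition}\label{prop:fixed}
For almost every $p\in\R_+^M$, every system of linear or semidefinite constraints that projects onto $\C(p)$ has at least $2^M-1$ distinct coefficients.
\end{proposition}
\begin{IEEEproof}
Let $\ell_S(p)=\log(1+p(S))$. Suppose that a polynomial $F$ satisfies $F(\ell(p))=0$ for all $p>0$. Continue this identity analytically along a loop in $\mathbb C^M$ that winds around the hyperplane $1+p(S)=0$ and around none of the others. This adds $2\pi\sqrt{-1}$ to $\ell_S$ only. Repeating such loops shows that $F$ vanishes on a product of infinite sets, so $F=0$. A nonzero analytic function vanishes on a null set, and there are countably many rational polynomials. Hence, for almost every $p$, the $2^M-1$ numbers $\ell_S(p)$ are algebraically independent over $\mathbb Q$.

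Now $\ell_S(p)$ is the maximum of $r(S)$ over $\C(p)$. By quantifier elimination, it is algebraic over the field generated by the coefficients of the system. That field therefore has transcendence degree at least $2^M-1$.
\end{IEEEproof}

\section{Conclusion}
We determined when the exponentially many constraints of the Gaussian multiple-access channel can be removed from rate and power allocation. With linear and scalar convex constraints, the classical description is exactly optimal, and semidefinite constraints save at most half of its logarithms. One matrix inequality of order $M+1$, dual to the matrix logarithm, replaces all of them.

Three questions remain. Our lower bounds concern exact formulations, and we do not know whether linear programs of size polynomial in $M$ and $\log(1/\epsilon)$ can approximate $\C_\delta$. Our formulation for fading channels grows with the number of joint channel states, which one would like to avoid when users fade independently. Finally, we do not know whether Theorem \ref{thm:upper} extends to several receive antennas.

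\appendices
\section{Lower bound for cones of sublinear dimension}\label{app}
We prove Theorem \ref{thm:dim}. Let $m=\lfloor M/2\rfloor$. We consider sequences $\sigma=(\sigma_1,\ldots,\sigma_m)$ of distinct users. Write $S_\sigma$ for the set of remaining users, and $\sigma_{<l}$ for the prefix of length $l-1$. We assign each sequence to a cone, and then show that no cone receives many sequences.

\begin{lemma}\label{lem:assign}
There are numbers $t_1>\cdots>t_m$ in $(0,\delta)$ with the following property. For every $\sigma$ there is $k=k(\sigma)\ge1$ such that, for all $1\le l\le m$,
\[
a_k(S_\sigma,t_l)\notin V_k(\sigma_{<l},\sigma_l).
\]
Here, for a prefix $\rho$ of length $l-1$ and a user $j\notin\rho$,
\[
V_k(\rho,j)=\mathrm{span}\{a_k(T,t_l):\ j\in T,\ T\cap\rho=\emptyset\}.
\]
\end{lemma}
\begin{IEEEproof}
Choose $Z$ and $\U$ as in the proof of Theorem \ref{thm:scalar}(i). Fix $\sigma$, put $S=S_\sigma$, and define the vectors $b_k^l$ by (\ref{limits}). The derivation of (\ref{sumphi}) did not use the dimensions of the cones. So for $t\in Z$, the linear functionals
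\[
\lambda_{k,t}=\ip{a_k(S,t)}{\cdot\,}/\varphi(t)
\]
take values in $[0,1]$ on all the vectors $b_k^l(t_1,\ldots,t_l)$, and $\sum_{k\ge1}\lambda_{k,t}(b_k^0)=1$.

Restrict $\lambda_{k,t}$ to the span of these vectors. The restrictions form a bounded family in a finite-dimensional space, so they converge in norm along $\U$ to some $\lambda_k$. Choose $k\ge1$ with $\lambda_k(b_k^0)>0$. For each $l$,
\[
\lim_{t_1}\cdots\lim_{t_l}\ \lambda_{k,t_l}\big(b_k^l(t_1,\ldots,t_l)\big)=\lambda_k(b_k^0)>0.
\]
Thus $\ip{a_k(S,t_l)}{b_k^l}>0$ for all $t_1$ in a set of $\U$, all $t_2$ in a set of $\U$ depending on $t_1$, and so on. There are finitely many pairs $(\sigma,l)$, so one decreasing tuple works for all of them. On the other hand, $b_k^l$ is orthogonal to $V_k(\sigma_{<l},\sigma_l)$ by (\ref{slack}) and (\ref{tight2}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dim}]
Fix $k\ge1$ and assume $\eta<1$. For a prefix $\rho$ of length $l-1$ and a nonempty set $S$ disjoint from it, let
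\[
J(\rho,S)=\{j\notin\rho:\ a_k(S,t_l)\notin V_k(\rho,j)\}.
\]
By the definition of $V_k$, this set is disjoint from $S$. If $k(\sigma)=k$, then $\sigma_l\in J(\sigma_{<l},S_\sigma)$ for every $l$.

For fixed $\rho$, the number of distinct sets $J(\rho,S)$ is at most
\[
\Lambda=\sum_{s\le\eta M}\binom Ms\le(e/\eta)^{\eta M}.
\]
To see this, let $I$ be the intersection in $E_k$ of those subspaces $V_k(\rho,j)$ that contain $a_k(S,t_l)$. Then $J(\rho,S)=\{j\notin\rho:I\not\subseteq V_k(\rho,j)\}$. Moreover, $I$ is already the intersection of at most $\dim E_k\le\eta M$ of these subspaces.

Fix $0<\gamma<1/2$ and put $\theta=(\gamma/e)4^{-1/\gamma}$. Read a sequence with $k(\sigma)=k$ from left to right, keeping a set $D$ that is initially empty. At step $l$, let $J=J(\sigma_{<l},S_\sigma)$. If $|J\setminus D|>\theta M$, \emph{update} $D$ to $D\cup J$. Call the step \emph{fresh} if, after any update, $\sigma_l\notin D$. There are at most $1/\theta$ updates, and $D$ is always disjoint from $S_\sigma$. At a fresh step there is no update, so $\sigma_l$ lies in the set $J\setminus D$ of size at most $\theta M$.

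First count the sequences with at least $q=\lceil\gamma M\rceil$ fresh steps. Specify $S_\sigma$ and the positions of the first $q$ fresh steps, in at most $4^M$ ways. The sets $J$ and $D$ at step $l$ are then determined by $\sigma_{<l}$. There are at most $\theta M$ choices for $\sigma_l$ at a specified position, and at most $m-l+1$ at any other. A product of $q$ distinct positive integers is at least $q!$. The count is therefore at most
\[
4^M\,m!\,\frac{(\theta M)^q}{q!}\le4^M\,m!\,(e\theta/\gamma)^q\le m!.
\]

Next count the sequences with exactly $s<\gamma M$ fresh steps. This time we do not specify $S_\sigma$. Specify the fresh positions. For each update, specify its position and the index of $J$ in a fixed list of the sets $J(\sigma_{<l},\cdot)$. This can be done in at most $\binom Ms(1+M\Lambda)^{1/\theta}$ ways, and again $D$ at step $l$ is determined by $\sigma_{<l}$. A fresh step has at most $M$ choices. At any other step, $\sigma_l\in D\setminus\sigma_{<l}$. If the prefix extends to a sequence being counted, then $D\subseteq\M\setminus S_\sigma$, so there are at most $m-l+1$ choices. The count is at most
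\[
\binom Ms(1+M\Lambda)^{1/\theta}\,m!\,\frac{M^s}{s!}\le m!\,(e/\gamma)^{2\gamma M}(1+M\Lambda)^{1/\theta}.
\]

Altogether, the number of sequences assigned to $k$ is at most
\[
m!\,\Big[1+(M+1)(e/\gamma)^{2\gamma M}(1+M\Lambda)^{1/\theta}\Big].
\]
Choose first $\gamma$ and then $\eta$ small enough. The bracket is then at most $2^{\epsilon M/2}$ for large $M$. There are $m!\binom Mm\ge m!\,2^M/(M+1)$ sequences in total. Hence $N\ge2^{(1-\epsilon)M}$ for large $M$.
\end{IEEEproof}

\end{document}
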